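\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{One Induction Reduces the Robust Maximum Profit Problem to Two
Scenarios: a Short Proof for Dissipative Flow Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study steady flows on a network in which the drop of potential along each
edge is an increasing function of the flow through it. An operator chooses the
source injections, the terminal potentials and the edge laws so as to maximize
the worst-case profit, while the demand of every internal customer ranges over
an interval. Vuffray, Misra and Chertkov showed that only two demand scenarios
need to be examined. We give a short, self-contained proof of their theorem.
Existence, uniqueness and monotonicity of the network state are obtained
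together, from one induction whose step solves one equation in one real
unknown by the intermediate value theorem. The induction needs no energy
function, path construction, maximum principle or a priori bound. We also show
that the edge laws need not be surjective, which the original argument tacitly
assumes. For natural gas networks the same induction covers additive and
multiplicative compression.
\end{abstract}

\section{Introduction}

The maximum profit problem asks how a network should be operated when a
commodity is bought at some nodes and sold at others. In gas pipelines and
resistive circuits the operator cannot route the commodity at will. Flows are
driven by differences of nodal potentials, and the potentials must stay within
limits. If some demands are uncertain, the limits must hold for every possible
demand. The result is an adjustable robust optimization problem \cite{BEN}
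with infinitely many constraints.

Vuffray, Misra and Chertkov \cite[Theorem 1]{VMC} showed that, when the
uncertainty set is a box, it is enough to impose the constraints at its lowest
and highest corners. Their proof has three stages. The network state is first
identified with the minimizer of an energy, whose strict convexity is derived
from the matrix-tree theorem. A layer-by-layer construction, the Aquarius
theorem, then produces paths along which two flows are ordered. Finally, the
edge laws are summed along these paths to order the potentials. The later
treatment \cite{MVZ} also proceeds through the Aquarius theorem.

The facts about networks that underlie the reduction are classical, and there
are three established ways to approach them. The variational one goes back to
\cite{DuffinA,BD}. The order-theoretic one uses comparison principles and
monotone iterations \cite{BK,Rheinboldt}. The topological one obtains
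existence from a fixed point theorem or from degree theory \cite{MOS,SPS}. The
shortest proof of the reduction that we can assemble from these sources
replaces the Aquarius theorem by a discrete maximum principle, as in
\cite[Theorem 1]{MOS}. It still consists of three separate arguments: an a
priori estimate (coercivity or barriers), an existence principle in many
variables, and a comparison of two solutions.

We prove the reduction, stated as Theorem~\ref{thm:main}, with one argument in
place of these three. We start with all potentials prescribed and release them
one at a time, always choosing a node adjacent to one that stays prescribed.
The flow imbalance at the released node is then written in two ways. Evaluated
at the node itself, it is monotone in the data. Evaluated at the nodes that
stay prescribed, it is an increasing bijection of the released potential.
These two observations give existence, uniqueness and monotonicity at once
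(Theorem~\ref{thm:release}).

We claim no novelty for the statement of Theorem~\ref{thm:release}, nor for
the general idea of solving a monotone system one unknown at a time. The
closest earlier works known to us are Duffin's theorem on the unique
invertibility of network-like transformations \cite{DuffinB} and the
construction of stationary gas flows by Gugat, Schultz and Wintergerst
\cite{GSW}. As we recall them, both combine induction with monotonicity; we
have not compared their proofs with ours line by line. What we offer is the
form of the step described above, which leaves the graph and its edge laws
unchanged and has no hypotheses to verify for a reduced system.

Section~\ref{sec:formulation} gives the model and the theorem.
Section~\ref{sec:release} contains the induction, and
Section~\ref{sec:onto} deduces the theorem in the setting in which \cite{VMC}
argues, that of edge laws invertible on the whole real line.
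Section~\ref{sec:general} removes this assumption. Gas networks are discussed
in Section~\ref{sec:gas}. None of the cited results is used in the proofs.

\section{Formulation and the Main Result}\label{sec:formulation}

\subsection{Dissipative Flow Networks}

Let $G=(V,E)$ be a finite connected graph in which every edge appears with
both orientations, and let $\partial i$ be the set of neighbors of $i$. Each
$(i,j)\in E$ carries a continuous, strictly increasing \emph{dissipation
function}\footnote{These functions are called decreasing where they are
introduced in \cite{VMC}. The proofs there take them to be increasing and
invert them. Increasing is also the sign that makes Eq.~\eqref{eq:drop}
dissipative.} $f_{ij}:\mathbb{R}\to\mathbb{R}$, with
\begin{equation}
f_{ij}(z)=-f_{ji}(-z).\label{eq:sym}
\end{equation}
A \emph{state} for $f$ consists of productions $q\in\mathbb{R}^V$, potentials
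$\pi\in\mathbb{R}^V$ and flows $\phi\in\mathbb{R}^E$ such that
$\phi_{ij}=-\phi_{ji}$ and
\begin{align}
\sum_{j\in\partial i}\phi_{ij}&=q_i &&\forall i\in V,\label{eq:cons}\\
\pi_i-\pi_j&=f_{ij}(\phi_{ij}) &&\forall (i,j)\in E.\label{eq:drop}
\end{align}
Summing Eq.~\eqref{eq:cons} gives $\sum_i q_i=0$, so balance need not be
imposed separately. Vectors are ordered componentwise, and monotonicity of
maps refers to this order. We write $q_A$ and $\pi_A$ for the restrictions to
$A\subseteq V$.

\subsection{Robust Maximum Profit Optimization}

The nodes are partitioned into three non-empty sets: sources $S$, terminals
$T$ and internal customers $R$. The loss, or negative profit, is
\[
c(q_S,q_T)=\sum_{i\in S}g_i(q_i)-\sum_{i\in T}h_i(q_i),
\]
where the $g_i$ are arbitrary and the $h_i$ are non-decreasing. The operator
selects $u=(q_S,\pi_T,f)$, with $f$ in a given set $\mathcal{F}$ of families
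of dissipation functions. The productions of the customers then take any value
in the non-empty box
$Q=\{q_R:\underline{q}_R\le q_R\le\overline{q}_R\}$, and the remaining
variables adjust. Given limits
$\underline{\pi},\overline{\pi}\in\mathbb{R}^V$, the robust problem is
\begin{equation}
\begin{aligned}
&\underset{u,\,x}{\text{minimize}} && x\\
&\text{subject to} && \text{for every $q_R\in Q$ there is a state}\\
& && \text{with data $(q_R,u)$ that satisfies}\\
& && c(q_S,q_T)\le x,\quad \underline{\pi}\le\pi\le\overline{\pi}.
\end{aligned}\label{eq:robust}
\end{equation}

\begin{thm}[Reduction to Two Scenarios \cite{VMC}]\label{thm:main}
There are functions $\widetilde{q}^{\,T}$ and $\widetilde{\pi}^{R\cup S}$ on
$\mathbb{R}^{|R|+|S|+|T|}\times\mathcal{F}$, with values in $\mathbb{R}^{|T|}$
and $\mathbb{R}^{|R\cup S|}$, for which problem \eqref{eq:robust} is
equivalent to
\begin{equation}
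\begin{aligned}
&\underset{u}{\text{minimize}} &&
 c\bigl(q_S,\widetilde{q}^{\,T}(\overline{q}_R,u)\bigr)\\
&\text{subject to} &&
 \underline{\pi}_{R\cup S}\le\widetilde{\pi}^{R\cup S}(\underline{q}_R,u),\\
& && \widetilde{\pi}^{R\cup S}(\overline{q}_R,u)\le\overline{\pi}_{R\cup S},\\
& && \underline{\pi}_T\le\pi_T\le\overline{\pi}_T.
\end{aligned}\label{eq:reduced}
\end{equation}
That is, $(u,x)$ is feasible in \eqref{eq:robust} if and only if $u$ is
feasible in \eqref{eq:reduced} with objective value at most $x$.

Whenever a state with data $(q_R,u)$ exists, it is unique and the two
functions return its $q_T$ and $\pi_{R\cup S}$. It always exists if every
$f_{ij}$ is onto $\mathbb{R}$.
\end{thm}

The plan is to show that the potentials are well-defined non-decreasing
functions of the data. The behavior of the loss can then be read off from the
conservation law at each terminal.

\section{Existence, Uniqueness and Monotonicity: Releasing One Node at a Time}
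\label{sec:release}

In this section every $f_{ij}$ is onto. Its inverse $\psi_{ij}$ is then a
continuous increasing bijection of $\mathbb{R}$, and
$\psi_{ij}(z)=-\psi_{ji}(-z)$ by Eq.~\eqref{eq:sym}. Every
$\pi\in\mathbb{R}^V$ belongs to exactly one state, with flows
$\psi_{ij}(\pi_i-\pi_j)$ and productions
\[
F_i(\pi):=\sum_{j\in\partial i}\psi_{ij}(\pi_i-\pi_j).
\]
The two orientations of an edge cancel, and each $\psi_{ij}$ is increasing.
Hence
\begin{gather}
\sum_{i\in V}F_i(\pi)=0,\label{eq:balance}\\
\pi\le\pi'\ \text{and}\ \pi_i=\pi'_i\ \Longrightarrow\
F_i(\pi)\ge F_i(\pi').\label{eq:local}
\end{gather}

\begin{thm}[Potentials as Functions of the Data]\label{thm:release}
Let $B\subseteq V$ be non-empty. For every $y\in\mathbb{R}^V$ the system
\begin{equation}
\pi_i=y_i\quad(i\in B),\qquad F_i(\pi)=y_i\quad(i\notin B)\label{eq:system}
\end{equation}
has exactly one solution $\pi$. This solution is a continuous, non-decreasing
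function of $y$.
\end{thm}

\begin{proof}
We use induction on $|V\setminus B|$. If $B=V$, then $\pi=y$. Otherwise, since
$G$ is connected, there is an edge $(v,t)$ with $v\notin B$ and $t\in B$.

Let $p=p(s,y)$ be the solution of the system for $B\cup\{v\}$, with $y_v$
replaced by $s\in\mathbb{R}$. By induction it exists, is unique, and is
continuous and non-decreasing in $(s,y)$. The solutions of \eqref{eq:system}
are exactly the vectors $p(s,y)$ for which the imbalance
\begin{equation}
H(s,y):=F_v\bigl(p(s,y)\bigr)-y_v\label{eq:H1}
\end{equation}
vanishes. The function $H$ is continuous. It is non-increasing in $y$ by
Eq.~\eqref{eq:local}, because $p_v=s$. By Eq.~\eqref{eq:balance} it can also
be written as
\begin{equation}
H(s,y)=\sum_{i\in B}\sum_{j\in\partial i}\psi_{ji}\bigl(p_j(s,y)-y_i\bigr)
-\sum_{i\notin B}y_i.\label{eq:H2}
\end{equation}
Every term here is non-decreasing in $s$, and one of them, $\psi_{vt}(s-y_t)$,
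increases strictly from $-\infty$ to $+\infty$. Hence so does $H(\cdot,y)$,
and by the intermediate value theorem it has exactly one zero $\sigma(y)$.
Thus $p(\sigma(y),y)$ is the unique solution of \eqref{eq:system}.

If $y\le y'$, then $H(\sigma(y),y')\le H(\sigma(y),y)=0$, so
$\sigma(y)\le\sigma(y')$. For every $s$, the sets
$\{\sigma>s\}=\{H(s,\cdot)<0\}$ and $\{\sigma<s\}=\{H(s,\cdot)>0\}$ are open,
so $\sigma$ is continuous. Therefore $p(\sigma(y),y)$ is continuous and
non-decreasing in $y$.
\end{proof}

The step has a physical reading. Regard the nodes of $B$ as reservoirs and
attach a regulator that holds $v$ at potential $s$, so that $H$ is the extra
flow which the regulator supplies. Turning the regulator up sends more flow
into the reservoirs, and the direct edge to $t$ makes this effect strict and
unlimited. At exactly one setting the regulator is idle and can be removed.
If the injections or the reservoir potentials go up, that setting cannot go
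down.

\section{Reduction to the Two Extreme Scenarios}

\subsection{Surjective Dissipation Functions}\label{sec:onto}

\begin{proof}[Proof of Theorem~\ref{thm:main} when every $f_{ij}$ is onto]
Fix $u$. Theorem~\ref{thm:release}, with $B=T$ and $y=(q_R,q_S,\pi_T)$, gives
exactly one state for each $q_R$. Denote its potentials by $\pi(q_R)$, and set
\[
\widetilde{\pi}^{R\cup S}(q_R,u):=\pi_{R\cup S}(q_R),\quad
\widetilde{q}^{\,T}(q_R,u):=F_T\bigl(\pi(q_R)\bigr).
\]
For $q_R\in Q$ the same theorem gives
\begin{equation}
\pi(\underline{q}_R)\le\pi(q_R)\le\pi(\overline{q}_R).\label{eq:sandwich}
\end{equation}
These vectors agree on $T$, so Eq.~\eqref{eq:local} yields
$\widetilde{q}^{\,T}(q_R,u)\ge\widetilde{q}^{\,T}(\overline{q}_R,u)$. As the
$h_i$ are non-decreasing,
\begin{equation}
c\bigl(q_S,\widetilde{q}^{\,T}(q_R,u)\bigr)\le
c\bigl(q_S,\widetilde{q}^{\,T}(\overline{q}_R,u)\bigr).\label{eq:cost}
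\end{equation}
If $u$ is feasible in \eqref{eq:reduced} with value at most $x$, then
Eqs.~\eqref{eq:sandwich} and \eqref{eq:cost} show that $(u,x)$ is feasible in
\eqref{eq:robust}. The converse holds because $\underline{q}_R$ and
$\overline{q}_R$ belong to $Q$.
\end{proof}

We have kept the convention of \cite{VMC} that $h_i$ is non-decreasing in the
production $q_i$. If payments are instead non-decreasing in the withdrawal
$-q_i$, the same proof applies with the objective evaluated at
$\underline{q}_R$.

\subsection{General Dissipation Functions}\label{sec:general}

The argument in \cite{VMC} evaluates $f_{ij}^{-1}$ at arbitrary potential
differences, so it belongs to the case just settled. Without surjectivity
there may be no state at all: take two adjacent terminals whose potentials
differ by $2$, joined by an edge with $f_{ij}=\arctan$. Theorem~\ref{thm:main}
remains true because such obstructions do not depend on the productions.

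\begin{lem}[Removing Surjectivity]\label{lem:general}
Let $(q^*,\pi^*,\phi^*)$ be a state for $f$.
\begin{enumerate}
\item[(a)] This state and any second state for $f$ are both states for one
family of surjective dissipation functions.
\item[(b)] For every $q_{R\cup S}$ there is a state for $f$ with these
productions and with $\pi_T=\pi^*_T$.
\end{enumerate}
\end{lem}

\begin{proof}
For $D\ge0$, let $f^D_{ij}$ agree with $f_{ij}$ on
$[\phi^*_{ij}-D,\phi^*_{ij}+D]$, and extend it continuously with slope one
outside this interval. These are surjective dissipation functions obeying
Eq.~\eqref{eq:sym}. Among triples $(q,\pi,\phi)$ with
$|\phi_{ij}-\phi^*_{ij}|\le D$ on all edges, $f$ and $f^D$ have the same
states. Taking $D$ large proves (a).

For (b), take $D=\sum_{k\notin T}|q_k-q^*_k|$, and let $(q,\pi,\phi)$ be the
state for $f^D$ with the required data, given by Theorem~\ref{thm:release}. By
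skew-symmetry it suffices to show $\phi_{ij}-\phi^*_{ij}\le D$ whenever this
difference is positive. Put $\delta=\pi-\pi^*$ and
$A=\{k:\delta_k\ge\delta_i\}$. On each edge, $\phi_{kl}-\phi^*_{kl}$ has the
sign of $\delta_k-\delta_l$. It is therefore positive on all edges leaving
$A$, and $(i,j)$ is one of them. Summing Eq.~\eqref{eq:cons} over $A$ gives
\[
\phi_{ij}-\phi^*_{ij}\le\sum_{k\in A}(q_k-q^*_k)
=-\sum_{k\notin A}(q_k-q^*_k).
\]
Since $\delta$ is constant on $T$, one of these two sums contains no terminal.
Their common value is thus at most $D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} in general]
Fix $u$. If no state for $f$ has terminal potentials $\pi_T$, set
$\widetilde{q}^{\,T}:=0$ and
$\widetilde{\pi}^{R\cup S}_i:=\underline{\pi}_i-1$. Then $u$ is infeasible in
both problems. Otherwise a state exists for every $q_R$ by
Lemma~\ref{lem:general}(b), and we let the two functions return its $q_T$ and
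$\pi_{R\cup S}$. Uniqueness and the inequalities in
Eqs.~\eqref{eq:sandwich} and \eqref{eq:cost} each compare only two states. By
Lemma~\ref{lem:general}(a) they follow from the surjective case, and we
conclude as before.
\end{proof}

\section{Illustration with Gas Pipelines}\label{sec:gas}

In the steady gas model of \cite{VMC}, the potential is the squared pressure
and a pipe obeys
\[
\pi_i-\pi_j=\beta_{ij}\phi_{ij}|\phi_{ij}|-b_{ij}.
\]
Here $\beta_{ij}=\beta_{ji}>0$ measures friction, and $b_{ij}=-b_{ji}$ is an
additive compression chosen by the operator. The right-hand side is a
continuous increasing bijection of $\phi_{ij}$ and satisfies
Eq.~\eqref{eq:sym}. For this model Sections~\ref{sec:release} and
\ref{sec:onto} are therefore the entire proof.

These two sections do not rely on the flow being a function of the
\emph{difference} of the potentials. They use only that $\phi_{ij}=-\phi_{ji}$
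is a continuous function of $(\pi_i,\pi_j)$ which, for each fixed $\pi_j$, is
an increasing bijection of $\pi_i$. Indeed, this gives
Eqs.~\eqref{eq:balance} and \eqref{eq:local} and the required behavior of the
terms in Eq.~\eqref{eq:H2}. In particular, suppose that compressors multiply
the squared pressure at the two ends of a pipe by factors $a_{ij},a_{ji}>0$:
\[
a_{ij}\pi_i-a_{ji}\pi_j=\beta_{ij}\phi_{ij}|\phi_{ij}|-b_{ij}.
\]
The reduction to two scenarios then holds with the same proof. Monotonicity
under compression of this kind is known from \cite{MVZ}, where the steady
state is assumed to exist. Here the solvability of the equations in real
potentials comes with it, and non-negativity of the squared pressures is
enforced by taking $\underline{\pi}\ge0$.

\section{Path Forward}

The reduction to two scenarios follows from the two expressions
\eqref{eq:H1} and \eqref{eq:H2} for the imbalance at one node. Two matters lie
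outside this argument.
\begin{itemize}
\item The induction is not an efficient algorithm, since it nests one scalar
root search for each non-terminal node. For computing the two extreme states,
the convex formulation of \cite{VMC} remains the natural tool.
\item The only property of $Q$ that we used is that it has a least and a
greatest element. For sets without such elements, such as full-dimensional
ellipsoids in two or more dimensions, an enclosing box gives a sufficient
condition for robust feasibility. An exact reduction requires further ideas.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{BEN} A.~Ben-Tal, L.~El Ghaoui, and A.~Nemirovski, \emph{Robust
Optimization}. Princeton University Press, 2009.

\bibitem{VMC} M.~Vuffray, S.~Misra, and M.~Chertkov, ``Monotonicity of
dissipative flow networks renders robust maximum profit problem tractable:
General analysis and application to natural gas flows,'' arXiv:1504.00910,
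2015.

\bibitem{MVZ} S.~Misra, M.~Vuffray, and A.~Zlotnik, ``Monotonicity properties
of physical network flows and application to robust optimal allocation,''
\emph{Proc. IEEE}, vol.~108, no.~9, pp.~1558--1579, 2020.

\bibitem{DuffinA} R.~J. Duffin, ``Nonlinear networks. IIa,'' \emph{Bull. Amer.
Math. Soc.}, vol.~53, pp.~963--971, 1947.

\bibitem{BD} G.~Birkhoff and J.~B. Diaz, ``Non-linear network problems,''
\emph{Quart. Appl. Math.}, vol.~13, pp.~431--443, 1956.

\bibitem{BK} G.~Birkhoff and R.~B. Kellogg, ``Solution of equilibrium
equations in thermal networks,'' in \emph{Proc. Symp. Generalized Networks},
1966.

\bibitem{Rheinboldt} W.~C. Rheinboldt, ``On $M$-functions and their
application to nonlinear Gauss--Seidel iterations and to network flows,''
\emph{J. Math. Anal. Appl.}, vol.~32, pp.~274--307, 1970.

\bibitem{MOS} J.~J. Manfredi, A.~M. Oberman, and A.~P. Sviridov, ``Nonlinear
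elliptic partial differential equations and $p$-harmonic functions on
graphs,'' arXiv:1212.0834, 2012.

\bibitem{SPS} S.~Srinivasan, N.~Panda, and K.~Sundar, ``On the existence of
steady-state solutions to the equations governing fluid flow in networks,''
arXiv:2309.04494, 2023.

\bibitem{DuffinB} R.~J. Duffin, ``Nonlinear networks. IIb,'' \emph{Bull. Amer.
Math. Soc.}, vol.~54, no.~2, 1948.

\bibitem{GSW} M.~Gugat, R.~Schultz, and D.~Wintergerst, ``Networks of
pipelines for gas with nonconstant compressibility factor: Stationary
states,'' \emph{Comput. Appl. Math.}, 2016, doi:10.1007/s40314-016-0383-z.

\end{thebibliography}

\end{document}
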